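# An Elementary Proof of Optimality Conditions for Approximate Minima along Convex Cones in Finite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of Chelmuş's coderivative condition for approximate Pareto minima of closed-graph set-valued maps between finite dimensional spaces, the target being ordered by a proper closed convex cone with nonempty interior. The proof uses only convex separation and the minimization of one smooth function on a compact set. It needs no Aubin property and gives the condition for the Fréchet coderivative. It covers ordinary approximate minima, and directional ones when the cone of directions is closed and convex. For every closed nonconvex cone, we show that the directional statement is false.

*2020 Mathematics Subject Classification.* 49J53, 90C29, 90C46.

*Key words and phrases.* set-valued optimization, approximate minima, directional minimality, Fréchet coderivative.

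## 1. Introduction

The purpose of this paper is to prove by elementary means the main result of Chelmuş [2, Theorem 3.4], a necessary condition for approximate Pareto minimality of a set-valued map in finite dimensions. That result brings together the directional efficiency of Chelmuş, Durea and Florea [3] and the approximate minimality studied by Durea [5]. Coderivative conditions for other kinds of approximate minimizers had been obtained from variational principles (see [1, 9]).

The proof in [2] rests on the incompatibility between minimality and openness. It takes the directional openness theorem of Florea and Maxim [8, Theorem 3.10], reopens its proof to follow the constants, and solves a system of nonlinear inequalities for them. It then passes to the limit in a sequence of multipliers, whose boundedness comes from the Aubin property. The later work [6], on variable domination structures, also treats set-valued objectives through an openness theorem, proved by Ekeland's principle.

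Our approach is to regard the admissible multipliers as a convex set of linear functionals. Minimality implies that, at each point of the graph on the boundary of a box around the reference point, one of these functionals is positive. A sum of exponentials of finitely many of them then attains its minimum on the graph inside the box, and its normalized gradient there is the required multiplier. No openness theorem, variational principle, nonsmooth calculus rule or passage to the limit is needed.

The ingredients have classical sources. Smoothing a maximum by exponentials is standard (see [13, Chapter 1]). Our Lemma 3.1 is a Rolle-type statement in the spirit of the mean value inequalities of Clarke and Ledyaev [4] (see [10] for a recent simplified treatment). The balance between distance and slope in Theorem 3.2 is that of Ekeland's principle [7], and the idea of obtaining it in finite dimensions by direct minimization appears in Hiriart-Urruty [11]. None of these results is used in the proofs.

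The paper is organized as follows. Section 2 recalls the minimality concept and explains how the hypotheses of [2, Theorem 3.4] are to be read. Section 3 contains the lemma, an optimality condition with free radii, and the main result. It ends with an example showing that, for directional minima, convexity of the cone of directions cannot be omitted. Section 4 contains some concluding remarks.

In all that follows, $X$ and $Y$ are finite dimensional real normed spaces, with arbitrary norms. We write $B(x,r)$ and $D(x,r)$ for open and closed balls, with $B(x,\infty)=X$. The unit sphere of $X$ is $S_X$, and the closed unit ball of the dual is $D_{X^*}$. The interior, closure and boundary are denoted by $\operatorname{int}$, $\operatorname{cl}$ and $\operatorname{bd}$, and the graph of $F\colon X\rightrightarrows Y$ by $\operatorname{Gr}F$. For $\emptyset\neq L\subset S_X$ we put $\operatorname{cone}L:=[0,\infty)L$, which is closed whenever $L$ is. For a cone $Q\subset Y$,
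$$Q^+:=\{y^*\in Y^*\mid \langle y^*,q\rangle\ge 0,\ \forall q\in Q\}.$$

## 2. Approximate minima

We fix a proper closed convex cone $Q\subset Y$, an element $u\in\operatorname{int}Q$ with $\|u\|=1$, and a set-valued map $F\colon X\rightrightarrows Y$. The problem under study is
$$\text{minimize } F(x)\ \text{ subject to } x\in X.$$

**Definition 2.1** ([2, Definition 2.1]). Let $\varepsilon\in(0,\infty]$, $\delta>0$, and let $L\subset S_X$ be nonempty and closed. We call $(\bar x,\bar y)\in\operatorname{Gr}F$ an *$(\varepsilon,\delta,u)$-approximate Pareto directional minimum point* for $F$ with respect to $L$ if
$$\big(F(B(\bar x,\varepsilon)\cap[\bar x+\operatorname{cone}L])+\delta u-\bar y\big)\cap -Q=\emptyset. \tag{2.1}$$
When $L=S_X$, we speak simply of an *$(\varepsilon,\delta,u)$-approximate Pareto minimum point*.

To express (2.1) in dual terms, consider the convex set
$$\Theta:=\{y^*\in Q^+\mid\langle y^*,u\rangle=1\}.$$
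We have
$$v\notin -Q\quad\Longrightarrow\quad \langle y^*,v\rangle>0\ \text{ for some } y^*\in\Theta. \tag{2.2}$$
Indeed, separating $v$ from $-Q$ gives $y^*\in Q^+$ with $\langle y^*,v\rangle>0$. Since $y^*\neq0$ and $u\in\operatorname{int}Q$, we have $\langle y^*,u\rangle>0$, so $y^*$ can be normalized. In particular $\Theta\ne\emptyset$, because $Q\neq Y$.

The constants in [2] are given in terms of the increasing bijection $\varphi\colon[0,\infty)\to[0,1)$,
$$\varphi(s):=\Big(\frac1{\sqrt{1+s}}-\frac1{1+s}\Big)\big(\sqrt{1+s}-1\big)=\Big(1-\frac1{\sqrt{1+s}}\Big)^2 .$$
Solving for $s$ gives
$$\varphi^{-1}(t^2)=\frac{t(2-t)}{(1-t)^2}>\frac{t}{(1-t)^2}\qquad\text{for } t\in(0,1). \tag{2.3}$$

**Remark 2.2.** Two comments on the statement of [2, Theorem 3.4] are needed. First, its conclusion involves $\varphi^{-1}(\delta)$, so $\delta<1$ is implicit.

Second, its hypothesis as printed is approximate Pareto minimality, without the word "directional", and $L$ occurs only in the conclusion. We prove this statement for every $L$ in Theorem 3.3(a). The context suggests that minimality with respect to $L$ was intended. We prove that version in Theorem 3.3(b), assuming that $\operatorname{cone}L$ is convex. This assumption is made in the corresponding result of [3] for exact minima, but it is not written in [2, Theorem 3.4]. Example 3.5 shows that the directional version is false for every closed $L$ that violates it.

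## 3. Optimality conditions for approximate minima

We first recall the dual objects (see [12, Chapter 1]). Let $\Omega$ be a closed subset of a finite dimensional normed space $E$, and let $v_0\in\Omega$. The Fréchet normal cone $\widehat N(\Omega,v_0)$ consists of those $p\in E^*$ for which
$$\langle p,v-v_0\rangle\le o(\|v-v_0\|)\quad\text{as } v\to v_0,\ v\in\Omega.$$
The limiting normal cone $N(\Omega,v_0)$ consists of the limits of sequences $p_n\in\widehat N(\Omega,v_n)$ with $v_n\in\Omega$ and $v_n\to v_0$. The Fréchet coderivative of a map $F$ with closed graph is
$$\widehat D^*F(x,y)(y^*):=\{x^*\in X^*\mid (x^*,-y^*)\in\widehat N(\operatorname{Gr}F,(x,y))\}.$$
The normal coderivative $D^*F$ is defined in the same way from $N$, so it contains $\widehat D^*F$.

We begin with an auxiliary result.

**Lemma 3.1.** *Let $E$ be a finite dimensional normed space, $\Omega\subset E$ a closed set, and $U\subset E$ a bounded open set with $0\in\Omega\cap U$. Let $P\subset E^*$ be nonempty and convex. Suppose that for every $v\in\Omega\cap\operatorname{bd}U$ there is $p\in P$ with $\langle p,v\rangle>0$. Then there exist $v_0\in\Omega\cap U$ and $p_0\in P$ such that $-p_0\in\widehat N(\Omega,v_0)$.*

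*Proof.* The open sets $\{v\mid\langle p,v\rangle>\eta\}$, where $p\in P$ and $\eta>0$, cover the compact set $\Omega\cap\operatorname{bd}U$. Hence there are $p_1,\dots,p_m\in P$, with $m\ge1$, and $\eta>0$ such that $\max_i\langle p_i,v\rangle>\eta$ on this set. (If the set is empty, any choice will do.) Take $k>0$ with $e^{k\eta}\ge m$ and define
$$h(v):=\sum_{i=1}^m e^{k\langle p_i,v\rangle}.$$
Then $h>m=h(0)$ on $\Omega\cap\operatorname{bd}U$. So the minimum of $h$ on the compact set $\Omega\cap\operatorname{cl}U$ is attained at a point $v_0\in U$. For $v\in\Omega$ near $v_0$,
$$0\le h(v)-h(v_0)=\langle\nabla h(v_0),v-v_0\rangle+o(\|v-v_0\|),$$
and therefore $-\nabla h(v_0)$ belongs to the cone $\widehat N(\Omega,v_0)$. Finally,
$$\nabla h(v_0)=\sum_{i=1}^m k e^{k\langle p_i,v_0\rangle}p_i$$
is a positive multiple of a convex combination $p_0$ of the $p_i$, and $p_0\in P$. □

Applied to the graph of $F$, the lemma gives an optimality condition in which the radii can be chosen freely.

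**Theorem 3.2.** *Let $X,Y$ be finite dimensional, let $Q$ and $u$ be as in Section 2, and let $F$ have closed graph. Let $L\subset S_X$ be nonempty and closed, with $\operatorname{cone}L$ convex, and let $\varepsilon\in(0,\infty]$, $\delta>0$. Suppose that $(\bar x,\bar y)$ is an $(\varepsilon,\delta,u)$-approximate Pareto directional minimum point for $F$ with respect to $L$.*

*Then, for all $r\in(0,\varepsilon)$ and $\rho>0$, there exist $(x,y)\in\operatorname{Gr}F\cap[B(\bar x,r)\times B(\bar y,\rho)]$, $y^*\in\Theta$, $z^*\in(\delta/\rho)D_{Y^*}$ and $x^*\in\widehat D^*F(x,y)(y^*+z^*)$ such that*
$$-\langle x^*,w\rangle\le\delta/r\quad\text{for all } w\in L.$$

*Proof.* After a translation, $(\bar x,\bar y)=(0,0)$. Put $U:=B(0,r)\times B(0,\rho)$ and consider the nonempty convex set
$$P:=\{a^*\in X^*\mid\langle a^*,w\rangle\le\delta/r,\ \forall w\in L\}\times\big(\Theta+(\delta/\rho)D_{Y^*}\big).$$
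Given $(x,y)\in\operatorname{Gr}F\cap\operatorname{bd}U$, we find an element of $P$ that is positive at $(x,y)$.

If $x\notin\operatorname{cone}L$, separation from this closed convex cone gives $a^*\in X^*$ that is nonpositive on $L$ and positive at $x$. Fix any $y^*\in\Theta$. For large $\lambda>0$, the element $(\lambda a^*,y^*)$ of $P$ is positive at $(x,y)$.

If $x\in\operatorname{cone}L$, then $y+\delta u\notin-Q$ by (2.1), since $\|x\|\le r<\varepsilon$. By (2.2), some $y^*\in\Theta$ satisfies $\langle y^*,y\rangle>-\delta$. Choose $a^*\in(\delta/r)D_{X^*}$ and $z^*\in(\delta/\rho)D_{Y^*}$ with $\langle a^*,x\rangle=\delta\|x\|/r$ and $\langle z^*,y\rangle=\delta\|y\|/\rho$. Then $(a^*,y^*+z^*)\in P$ and, because $\|x\|=r$ or $\|y\|=\rho$,
$$\langle a^*,x\rangle+\langle y^*+z^*,y\rangle>\delta\Big(\frac{\|x\|}{r}+\frac{\|y\|}{\rho}-1\Big)\ge0 .$$

Lemma 3.1 now provides a point $(x,y)\in\operatorname{Gr}F\cap U$ and an element $(a^*,y^*+z^*)\in P$ whose opposite lies in $\widehat N(\operatorname{Gr}F,(x,y))$. Take $x^*:=-a^*$. □

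The main result follows from one choice of the radii.

**Theorem 3.3** (cf. [2, Theorem 3.4]). *Let $X,Y$ be finite dimensional, $\emptyset\ne L\subset S_X$, $Q\subset Y$ a proper closed convex cone, $u\in\operatorname{int}Q$ with $\|u\|=1$, and let $F\colon X\rightrightarrows Y$ have closed graph. Let $\varepsilon\in(0,\infty]$ and $\delta\in(0,1)$ satisfy*
$$\sqrt\delta-\delta<\varepsilon, \tag{3.1}$$
*and put $d:=\varphi^{-1}(\delta)$. Suppose that one of the following holds:*

(a) *$(\bar x,\bar y)$ is an $(\varepsilon,\delta,u)$-approximate Pareto minimum point for $F$;*

(b) *$L$ is closed, $\operatorname{cone}L$ is convex, and $(\bar x,\bar y)$ is an $(\varepsilon,\delta,u)$-approximate Pareto directional minimum point for $F$ with respect to $L$.*

*Then there exist $y^*\in Q^+$ with $\langle y^*,u\rangle=1$, $(x,y)\in\operatorname{Gr}F\cap[D(\bar x,d)\times D(\bar y,d)]$, $z^*\in2dD_{Y^*}$ and*
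$$x^*\in\widehat D^*F(x,y)(y^*+z^*)\subset D^*F(x,y)(y^*+z^*)$$
*such that*
$$-\langle x^*,w\rangle\le d\,\|y^*+z^*\|\quad\text{for all } w\in L. \tag{3.2}$$

*Proof.* Put $t:=\sqrt\delta$. Apply Theorem 3.2 with $r:=t(1-t)<\varepsilon$ and $\rho:=t$, using $S_X$ as the set of directions in case (a). By (2.3), $r<\rho<d$ and $\|z^*\|\le\delta/\rho=t<2d$. Moreover,
$$\|y^*+z^*\|\ge\langle y^*+z^*,u\rangle\ge1-t.$$
Using (2.3) again, we obtain for all $w\in L$
$$-\langle x^*,w\rangle\le\frac\delta r=\frac{t}{1-t}<d(1-t)\le d\,\|y^*+z^*\|. \qquad\square$$

In [2, Theorem 3.4] it is assumed either that $\varepsilon>1/4$, or that $\delta<\varepsilon$ and (3.1) holds. Both alternatives imply (3.1), since $\sqrt\delta-\delta\le1/4$. The Aubin property on $B(\bar x,2\delta)\times B(\bar y,2\delta)$, also assumed there, has not been used.

**Remark 3.4.** The last proof needs only the strict inequalities
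$$r<\varepsilon,\qquad \max\{r,\rho\}<d,\qquad \delta/\rho<2d,\qquad \delta/r<d(1-\delta/\rho).$$
With $d,r,\rho$ fixed, we may therefore apply Theorem 3.2 with any $\varepsilon'\in(r,\varepsilon)$, a slightly larger $\delta'>\delta$, and a nearby reference point. This gives two variants.

(i) Theorem 3.3 holds for weak minima, defined by putting $-\operatorname{int}Q$ in place of $-Q$ in (2.1). Indeed, such a point satisfies (2.1) for every $\delta'>\delta$, because $Q+(\delta'-\delta)u\subset\operatorname{int}Q$.

(ii) If $F$ has the Aubin property around $(\bar x,\bar y)$, then $L$ need not be closed in (b), minimality being still understood as (2.1). Take $v$ in the relative interior of $\operatorname{cone}L$ and put $x_s:=\bar x+sv$ for $s>0$. By convexity, $x_s+\operatorname{cl}\operatorname{cone}L\subset\bar x+\operatorname{cone}L$. The Aubin property gives $y_s\in F(x_s)$ with $y_s\to\bar y$ as $s\downarrow0$. For small $s$ we have $B(x_s,\varepsilon')\subset B(\bar x,\varepsilon)$ and $(\delta'-\delta)u+\bar y-y_s\in Q$. Hence $(x_s,y_s)$ satisfies (2.1) with $\varepsilon'$, $\delta'$ and $\operatorname{cl}L$, and Theorem 3.2 applies at this point.

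We close the section by showing that (b) covers every closed set of directions for which the directional statement is true.

**Example 3.5.** Let $L\subset S_X$ be nonempty and closed, with $\operatorname{cone}L$ not convex. Then some convex combination $v$ of two elements of $L$ lies outside $\operatorname{cone}L$. The ray $R:=[0,\infty)v$ does not meet the compact set $L$, so $c:=\min_{w\in L}\operatorname{dist}(w,R)>0$. Choose $p\in X^*$ with $\langle p,v\rangle=1$. Let $Y=\mathbb R$, $Q=[0,\infty)$, $u=1$ and $F(x)=\{f(x)\}$, where
$$f(x):=c^{-1}\|p\|\operatorname{dist}(x,R)-\langle p,x\rangle .$$

The function $f$ is convex and Lipschitz, so $F$ has closed graph and the Aubin property everywhere. It is also positively homogeneous and nonnegative on $L$. Thus $(0,0)$ is an $(\varepsilon,\delta,1)$-approximate Pareto directional minimum point with respect to $L$ for all $\varepsilon,\delta>0$.

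For $s\ge0$ we have $R+sv\subset R$, whence $f(x+sv)\le f(x)-s$. So the directional derivative satisfies $f'(x;v)\le-1$ at every $x$. Let $(x^*,-\lambda)$, with $\lambda>0$, be a Fréchet normal to $\operatorname{Gr}F$ at $(x,f(x))$. Testing it at the points $(x+sv,f(x+sv))$ as $s\downarrow0$ gives $\langle x^*,v\rangle\le\lambda f'(x;v)$, and hence
$$-\langle x^*,v\rangle\ge\lambda. \tag{3.3}$$
By taking limits, (3.3) also holds for limiting normals with $\lambda>0$.

Now take $\delta>0$ with $d=\varphi^{-1}(\delta)<1/2$, for instance $\delta=1/100$ and $d=19/81$. Suppose that the conclusion of Theorem 3.3 holds, even with $D^*F$ in place of $\widehat D^*F$. Then $y^*=1$ and $\lambda:=y^*+z^*\ge1-2d>0$. Since $v$ is a convex combination of elements of $L$, (3.2) gives $-\langle x^*,v\rangle\le d\lambda<\lambda$. This contradicts (3.3).

## 4. Concluding remarks

For ordinary approximate minima, and for directional ones along a closed convex cone, the optimality condition of [2] follows from a single smooth minimization. The function $\varphi$ has no intrinsic role in it. The underlying estimates are the bounds $\delta/r$ and $\delta/\rho$ of Theorem 3.2, which require no relation between $\varepsilon$ and $\delta$.

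Finite dimensionality enters through compactness in Lemma 3.1, both in selecting finitely many functionals and in attaining the minimum. An extension to infinite dimensional spaces would have to replace these two steps, and we do not pursue it here.

## References

[1] T. Q. Bao and B. S. Mordukhovich, *Relative Pareto minimizers for multiobjective problems: Existence and optimality conditions*, Math. Program. **122** (2010), no. 2, 301–347.

[2] T. Chelmuş, *Exact penalization and optimality conditions for approximate directional minima*, Taiwanese J. Math. **26** (2022), no. 1, 201–219.

[3] T. Chelmuş, M. Durea and E.-A. Florea, *Directional Pareto efficiency: Concepts and optimality conditions*, J. Optim. Theory Appl. **182** (2019), no. 1, 336–365.

[4] F. H. Clarke and Yu. S. Ledyaev, *Mean value inequalities in Hilbert space*, Trans. Amer. Math. Soc. **344** (1994), no. 1, 307–324.

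[5] M. Durea, *Optimality conditions for approximate Pareto minimality*, Numer. Funct. Anal. Optim. **41** (2020), no. 8, 883–900.

[6] M. Durea, C. Günther, R. Strugariu and C. Tammer, *Necessary conditions for approximate solutions of vector and set optimization problems with variable domination structure*, arXiv:2503.06681, 2025.

[7] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl. **47** (1974), 324–353.

[8] E.-A. Florea and D. Maxim, *Directional openness for epigraphical mappings and optimality conditions for directional efficiency*, Optimization **70** (2021), no. 2, 321–344.

[9] T. X. D. Ha, *The Ekeland variational principle for Henig proper minimizers and super minimizers*, J. Math. Anal. Appl. **364** (2010), 156–170.

[10] M. Hamamdjiev, M. Ivanov and N. Zlateva, *A primal approach to the Clarke–Ledyaev inequality*, arXiv:2412.15640, 2024.

[11] J.-B. Hiriart-Urruty, *A short proof of the variational principle for approximate solutions of a minimization problem*, Amer. Math. Monthly **90** (1983), no. 3, 206–207.

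[12] B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation I: Basic Theory*, Grundlehren der Mathematischen Wissenschaften **330**, Springer, Berlin, 2006.

[13] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Grundlehren der Mathematischen Wissenschaften **317**, Springer, Berlin, 1998.
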